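# Momentum Can Slow Factored Gradient Descent from Polynomial to Stretched-Exponential Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Nesterov's accelerated gradient descent (AGD), without projection or added noise, on the factored objective $\mathcal L(UU^\top)$, where $\mathcal L$ is smooth and strongly convex with condition number $\kappa$. We show that AGD can be superpolynomially slower than factored gradient descent (FGD).

For every large $r$, we construct a noiseless least-squares loss with $\kappa=\Theta(r^3)$, a well-conditioned rank-$r$ solution, and no spurious local minima. From a small random initialization, FGD solves this problem in polynomial time with high probability. AGD with the same step size and standard momentum stays near zero for $\exp(\Omega(\sqrt r))$ iterations. This lower bound holds for every sufficiently small initialization and every factor width.

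We also construct a non-quadratic loss with solution $I_r$, where $r$ is at least a fixed power of $\kappa$. From the warm start $0.99I_r$, FGD needs $O(\kappa(r+\log(1/\epsilon)))$ iterations. Under standard tuning, AGD and the heavy-ball method need $r^{\Omega(\kappa^{1/4})}$ iterations to reach a constant spectral-norm accuracy. The same bound holds for every linear method with momentum-sized coefficients that attains the accelerated rate, with little overshoot, on one scalar convex function.

## 1 Introduction

Many problems in machine learning ask for a low-rank positive semidefinite matrix that minimizes a convex loss:

$$\min_{M\in\mathbb R^{d\times d}}\mathcal L(M)\quad\text{subject to}\quad M\succeq0,\ \operatorname{rank}(M)\le r.\tag{1.1}$$

We take $\mathcal L$ to be $\mu$-strongly convex and $L$-smooth, and write $\kappa=L/\mu$. Following Burer and Monteiro (2003), one usually solves the factored problem

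$$\min_{U\in\mathbb R^{d\times p}}\mathcal G(U):=\mathcal L(UU^\top).\tag{1.2}$$

Gradient descent on (1.2) is called factored gradient descent (FGD). For $p=r$, it converges in $O(\kappa\log(1/\epsilon))$ iterations from a point near a well-conditioned solution (Bhojanapalli et al., 2016). Zhou, Cao and Gu (2020) improved $\kappa$ to $\sqrt\kappa$ by combining Nesterov's method with a projection, for initial points at distance $O(\kappa^{-3/2})$ from a solution. In their experiments, vanilla AGD with no projection did just as well. They left the following question open in their Appendix E.1:

*Does vanilla AGD provably accelerate low-rank matrix factorization?*

Close enough to a nondegenerate solution of a twice continuously differentiable problem, the answer is yes (Feng and Yuan, 2026). Momentum is also known to help with leaving saddle points (Jin et al., 2018). One might therefore expect AGD to be faster than FGD, or at least not much slower, whenever FGD converges globally. We show that this fails. Our contributions are as follows.

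- **A separation for matrix regression.** We give a least-squares instance with $\kappa=\Theta(r^3)$ on which FGD from a small random initialization takes polynomial time. AGD with standard momentum takes $\exp(\Omega(\sqrt r))=\exp(\Omega(\kappa^{1/6}))$ iterations from every sufficiently small initialization (Theorems 4.2 and 4.3).
- **A separation from a warm start.** For a class of linear methods, we show that fast convergence on a scalar convex function *implies* slow convergence on an instance of (1.2) with solution $I_r$ (Theorem 4.6). For AGD and heavy ball with standard tuning, the bound is $r^{\Omega(\kappa^{1/4})}$ from $0.99I_r$, once $r$ exceeds a fixed power of $\kappa$. From that point, FGD with a suitable step size is polynomial on every smooth strongly convex loss minimized at $I_r$ (Proposition 4.8).
- **Retuning the momentum does not restore the optimal rate.** From a small multiple of the identity, AGD with a fixed step size $O(1/L)$ and any momentum sequence in $[0,1]$ can need $\Omega(\kappa^{3/4})$ iterations. This includes adaptive restarts (Corollary 4.7).

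Section 2 reviews related work. Section 3 defines the algorithms and instances, Section 4 states the results, and Section 5 concludes. All proofs are in the appendices.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm of a vector, and $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. The $j$-th rows of $U$ and $X_k$, viewed as column vectors, are $u_j$ and $x_{k,j}$, and similarly for other matrices. Losses are defined on symmetric matrices, so $\nabla\mathcal G(U)=2\nabla\mathcal L(UU^\top)U$. The positive constants $c,C$ may change from line to line. They depend only on the fixed parameters $A$ and $\varsigma$ introduced below.

## 2 Related Work

**Acceleration for matrix factorization.** Li and Lin (2017) and Zhou et al. (2020) obtained local $\sqrt\kappa$ rates for constrained variants of AGD. Feng and Yuan (2026) proved the optimal local rate of vanilla AGD for $C^2$ functions satisfying a Polyak–Łojasiewicz inequality. Global guarantees for momentum are known for wide linear networks (Wang et al., 2021), for the Frobenius loss with a strongly unbalanced initialization (Xu et al., 2024), and for the heavy-ball flow under an energy condition on the initialization (Zhang and Peyré, 2026). Our results show that global acceleration does not follow from strong convexity of the loss and a benign landscape alone.

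**Saddle points.** The closest earlier result is that of Du et al. (2017). They built a function on which gradient descent visits a sequence of saddle points, each delaying it longer than the last. We borrow this compounding of delays. Zuo (2020) gave a two-dimensional example and suggested looking for negative results with momentum. In those examples gradient descent itself is slow. In ours it is provably fast, and momentum creates the superpolynomial delay. Jin et al. (2018) proved polynomial guarantees for a perturbed variant of AGD, which our bounds do not cover.

**Other effects of momentum.** Heavy ball can cycle on strongly convex functions (Lessard et al., 2016; Goujaud et al., 2023), but Nesterov's method does not share that defect. Papazov et al. (2024) showed that a small amount of momentum acts like a smaller initialization in diagonal linear networks. This is related in spirit to our mechanism, although their concern is implicit bias. Our losses are modeled on the tridiagonal function of Nesterov (2004). Our potentials for FGD adapt the mirror-descent view of quadratic parametrizations (Gunasekar et al., 2017; Woodworth et al., 2020).

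## 3 The Algorithms and the Hard Instances

### 3.1 Algorithms

Starting from $X_0=U_0$ and $V_0=0$, consider the iteration

$$Y_k=X_k+\chi V_k,\qquad V_{k+1}=\beta V_k-\eta\nabla\mathcal G(Y_k),\qquad X_{k+1}=X_k+V_{k+1}.\tag{3.1}$$

Vanilla AGD is the case $\chi=\beta$, heavy ball is $\chi=0$, and FGD is $\beta=\chi=0$.

More generally, an *$H$-bounded linear method* is one whose query points satisfy

$$Y_k=U_0-\sum_{t<k}a_{k,t}\nabla\mathcal G(Y_t),\qquad |a_{k,t}|\le H(k-t),\tag{3.2}$$

with scalar coefficients $a_{k,t}$. Unrolling (3.1) shows that it has this form with $H=2\eta$ whenever $\beta,\chi\in[0,1]$, even if they vary with $k$.

### 3.2 A least-squares instance

Let $d\ge r\ge2$ and $\mu=c_0r^{-3}$, where $c_0\in(0,10^{-6}]$ is a constant. Set

$$m_j^*=1+\tfrac32\mu(r-j)(r-j+1)\in[1,2],\qquad M^*=\operatorname{diag}(m_1^*,\dots,m_r^*,0,\dots,0),$$

and define

$$\mathcal L_1(M)=\frac12\sum_{j=1}^{r-1}\big[(M-M^*)_{jj}-(M-M^*)_{j+1,j+1}\big]^2+\frac\mu2\|M-M^*\|_F^2 .$$

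This is a noiseless matrix regression loss $\frac12\|\mathcal A(M)-\mathcal A(M^*)\|^2$ for a linear map $\mathcal A$.

The following heuristic explains the construction and is not used in the proofs. From a small initialization, the rows of $U$ become large one at a time. While row $j$ grows, it sees negative curvature of order $(r-j)\mu$. The later rows see positive curvature of order $\mu$, so they shrink while they wait. Each row must later undo all of this shrinkage.

For FGD, the rates of growth and shrinkage are proportional to the curvatures. Row $j$ multiplies the elapsed time by $1+\Theta(1/(r-j))$, and the product of these factors is polynomial in $r$. For AGD, the rates are proportional to the *square roots* of the curvatures. The factors become $1+\Theta(1/\sqrt{r-j})$, and their product is $\exp(\Theta(\sqrt r))$.

### 3.3 An instance for warm starts

Fix $\varsigma\in(0,1/4]$. Let $0<\mu\le\varsigma/8$ and let $n\ge2$ be even. For $0\le j\le n$, put

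$$\delta=\sqrt{8\mu/\varsigma},\qquad\lambda=1+\delta,\qquad d_j=\lceil\lambda^{2(n-j)}\rceil,\qquad g_j=2\mu\sum_{i=j}^n\lambda^{i-j}\frac{d_i}{d_j}.$$

Take $d=p=r=\sum_jd_j$, and split the coordinates into consecutive blocks of sizes $d_0,\dots,d_n$. Let $m_j$ be the average of the diagonal entries of $M$ in block $j$. Let $\psi_j$ be a convex function with derivative

$$\psi_j'(t)=\min\{2g_j,\ \max\{0,\ t-\delta+g_j\}\}.$$

Define

$$\mathcal L_2(M)=\sum_{j=1}^nd_j\psi_j(\lambda m_{j-1}-m_j)-g_0d_0m_0+\mu\operatorname{tr}M+\frac\mu2\|M\|_F^2 .$$

**Proposition 3.1.** The loss $\mathcal L_1$ is $\mu$-strongly convex and $5$-smooth, with condition number $\Theta(r^3)$. If $p\ge r$, every second-order stationary point of its factored objective satisfies $UU^\top=M^*$. The loss $\mathcal L_2$ is $\mu$-strongly convex and $10$-smooth, and its minimizer is $I_r$.

## 4 Main Theory

We first specify what we mean by standard momentum.

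**Assumption 4.1.** For a fixed constant $A\ge3$, the parameters satisfy $0<\eta\le1$ and

$$\sqrt{\eta\mu}/A\le1-\beta\le A\sqrt{\eta\mu}.$$

Both losses have $L=\Theta(1)$, and the nonzero eigenvalues of their solutions are $\Theta(1)$. Assumption 4.1 therefore covers the textbook choice $\beta=(1-\sqrt{\eta\gamma})/(1+\sqrt{\eta\gamma})$ for any curvature estimate $\gamma=\Theta(\mu)$. This is also the scaling used by Zhou et al. (2020). Given $A$, we fix a sufficiently small $c_0=c_0(A)$ in the definition of $\mathcal L_1$.

### 4.1 Small initialization

**Theorem 4.2.** Let $\mathcal L=\mathcal L_1$, with $r$ sufficiently large and any $d\ge r$ and $p\ge1$. Run vanilla AGD under Assumption 4.1 with $\eta\ge r^{-A}$. For every $U_0$ with $\|U_0\|_F^2\le c\mu$,

$$\|X_kX_k^\top\|_F\le1/100\qquad\text{for all }k\le\exp(c\sqrt r).$$

In particular, $\|X_kX_k^\top-M^*\|_F\ge0.99\|M^*\|_F$ for all these $k$.

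For FGD we need the first $r$ rows of $U_0$ to be linearly independent. Let $\sigma$ be the smallest distance from one of these rows to the span of the other $r-1$, and let $\nu=\max_{j\le r}\|u_{0,j}\|/\sigma$.

**Theorem 4.3.** Let $\mathcal L=\mathcal L_1$ and $d,p\ge r$. Suppose that $\|U_0\|_F^2\le\mu$, $\sigma\ge e^{-r}$ and $\eta\le c/\nu$. Then FGD satisfies $\|X_kX_k^\top-M^*\|_F\le1/2$ for all

$$k\ge \frac{Cr\log(1/\sigma)}{\eta\mu}.$$

If $p=r$, the error is at most $\epsilon\in(0,1/2)$ after $C\log(1/\epsilon)/(\eta\mu)$ further iterations.

**Corollary 4.4.** Let $\mathcal L=\mathcal L_1$ with $r$ sufficiently large. Let $U_0$ have i.i.d. $N(0,\sigma_0^2)$ entries, where $e^{-r/2}\le\sigma_0\le c\sqrt{\mu/(dp)}$. Each of the following holds with probability at least $1-2/r$.

1. If $p=r$ and $\eta=r^{-3}$, FGD reaches Frobenius error $\epsilon$ in $O(r^8+r^6\log(1/\epsilon))$ iterations.
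2. If $p=2r$ and $\eta$ is a sufficiently small constant, FGD reaches Frobenius error $1/2$ in $O(r^5)$ iterations.

On the same events, vanilla AGD with the same $U_0$, the same $\eta$, and any $\beta$ satisfying Assumption 4.1 has relative error at least $0.99$ for $\exp(c\sqrt r)$ iterations.

**Remark 4.5.** The slowdown is not an instability: the proof shows that the usual energy of AGD is nonincreasing throughout the slow phase. It also needs both momentum and factorization. FGD is polynomial, and AGD applied to $\mathcal L_1$ in the variable $M$ takes $O(\sqrt\kappa\log(1/\epsilon))$ iterations.

### 4.2 Warm starts and general linear methods

For $\mathcal L_2$ we write $\kappa=10/\mu$ and start from $U_0=\alpha I_r$ with $\alpha>0$. The *test sequence* of a method (3.2) is its trajectory on the $2\mu$-strongly convex scalar function $q(u)=\mu(u^2+u^4/2)$:

$$\bar y_k=\alpha-\sum_{t<k}a_{k,t}\,q'(\bar y_t).$$

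If the coefficients are chosen adaptively, we use the values realized on (1.2).

**Theorem 4.6.** Run an $H$-bounded linear method on the factored objective of $\mathcal L_2$ from $\alpha I_r$. Suppose that $\bar y_k^2\le1-\varsigma$ for all $k$, and let $\Gamma=\sqrt{10\varsigma\delta H}$. Then $Y_k$ is diagonal, and its last diagonal entry equals $\bar y_k$ for all $k\le T$, where $T$ is given by either of the following cases.

1. If $|\bar y_k|\le Be^{-\rho k}$ for all $k$, with $B\ge1$ and $\rho n\ge2\log(22B/\sqrt\delta)$, then $T=\rho^{-1}(1+\rho/\Gamma)^{n/2}$.
2. If $|\bar y_k|\le\sqrt\delta/22$ for all $k$, then $T=(n-1)/\Gamma$.

In particular, $\|Y_kY_k^\top-I_r\|_2\ge1-\bar y_k^2\ge\varsigma$ for all $k\le T$.

In the first case, a better rate $\rho$ on the convex function gives a larger base in the exponential lower bound.

**Corollary 4.7.** Let $\mathcal L=\mathcal L_2$ with $\kappa$ sufficiently large.

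1. Let $n\ge C\sqrt\kappa\log\kappa$, which permits $r=\kappa^{O(1)}$. Then $\|Y_kY_k^\top-I_r\|_2\ge\varsigma$ for all $k\le r^{c\kappa^{1/4}}$, for each of the following methods:
   - any $A$-bounded linear method whose test sequence satisfies $\bar y_k^2\le1-\varsigma$ and $|\bar y_k|\le\kappa^Ae^{-k/(A\sqrt\kappa)}$ for all $k$;
   - iteration (3.1) under Assumption 4.1, with any $\chi\in[0,1]$, $\eta\ge1/A$ and $\alpha^2\le1-2\varsigma$.
2. Let $n=2\lceil\sqrt\kappa\rceil$, so that $r=O(\sqrt\kappa)$, and let $\alpha\le c\kappa^{-1/4}$. Run AGD with a fixed $\eta\le1$ and arbitrary, possibly adaptive, parameters $\chi_k=\beta_k\in[0,1]$. Then $\|Y_kY_k^\top-I_r\|_2\ge1/2$ for all $k\le c\kappa^{3/4}$.

FGD, by contrast, is polynomial on the whole class to which $\mathcal L_2$ belongs.

**Proposition 4.8.** Let $d=p=r$, and let $\mathcal L$ be any $\mu$-strongly convex, $L$-smooth loss minimized at $I_r$. Run FGD from $\alpha I_r$, with $\alpha\in[1/2,1]$ and $\eta\le1/(24Lr)$. Then $\|X_kX_k^\top-I_r\|_F\le\epsilon\in(0,1)$ after

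$$O\big((r+\log(1/\epsilon))/(\eta\mu)\big)$$

iterations. For $\mathcal L_2$, the same bound holds for every $\eta\le1/60$.

**Remark 4.9.** Take $\alpha=0.99$, $\varsigma=0.009$ and $\eta=1/60$. The initial factor is within one percent of a solution in both relative spectral and relative Frobenius norm. FGD takes $O(\kappa(r+\log(1/\epsilon)))$ iterations. AGD and heavy ball with standard momentum drive an eigenvalue from $0.98$ toward zero, and it does not recover for $r^{\Omega(\kappa^{1/4})}$ iterations. Since $\varsigma$ is arbitrary, local acceleration of vanilla AGD does not extend to any neighborhood of fixed relative radius, uniformly in $r$ and $\kappa$.

## 5 Conclusions and Future Work

We showed that adding standard momentum to FGD can turn a polynomial running time into a stretched-exponential one. This happens from small random initializations on a least-squares loss, and from a warm start on a smooth strongly convex loss. The question of Zhou et al. (2020) therefore has a negative answer in its global form.

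Our bounds are asymptotic worst-case statements in exact arithmetic. They do not cover injected noise, and they do not contradict the good behavior of AGD on random, well-conditioned measurements. We do not claim that the exponents are optimal. It remains open whether some restart rule achieves a global rate of order $\kappa^{3/4}$.

## References

- Bhojanapalli, S., Kyrillidis, A. and Sanghavi, S. (2016). Dropping convexity for faster semi-definite optimization. *COLT*.
- Burer, S. and Monteiro, R. D. C. (2003). A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. *Mathematical Programming* 95.
- Du, S. S., Jin, C., Lee, J. D., Jordan, M. I., Póczos, B. and Singh, A. (2017). Gradient descent can take exponential time to escape saddle points. *NeurIPS*.
- Feng, Z. and Yuan, H. (2026). Optimal local linear convergence of Nesterov's accelerated gradient method for $C^2$ functions under the Polyak–Łojasiewicz inequality. arXiv:2603.21516.
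- Goujaud, B., Taylor, A. and Dieuleveut, A. (2023). Provable non-accelerations of the heavy-ball method. arXiv:2307.11291.
- Gunasekar, S., Woodworth, B., Bhojanapalli, S., Neyshabur, B. and Srebro, N. (2017). Implicit regularization in matrix factorization. *NeurIPS*.
- Jin, C., Netrapalli, P. and Jordan, M. I. (2018). Accelerated gradient descent escapes saddle points faster than gradient descent. *COLT*.
- Lessard, L., Recht, B. and Packard, A. (2016). Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM Journal on Optimization* 26.
- Li, H. and Lin, Z. (2017). Provable accelerated gradient method for nonconvex low rank optimization. arXiv:1702.04959.
- Nesterov, Y. (2004). *Introductory Lectures on Convex Optimization*. Kluwer.
- Papazov, H., Pesme, S. and Flammarion, N. (2024). Leveraging continuous time to understand momentum when training diagonal linear networks. *AISTATS*.
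- Wang, J.-K., Lin, C.-H. and Abernethy, J. (2021). A modular analysis of provable acceleration via Polyak's momentum. *ICML*.
- Woodworth, B. et al. (2020). Kernel and rich regimes in overparametrized models. *COLT*.
- Xu, Z., Wang, Y., Zhao, T., Ward, R. and Tao, M. (2024). Provable acceleration of Nesterov's accelerated gradient for rectangular matrix factorization and linear neural networks. *NeurIPS*.
- Zhang, S. Y. and Peyré, G. (2026). Global exponential convergence of two-layer linear network training. arXiv:2610.09356.
- Zhou, D., Cao, Y. and Gu, Q. (2020). Accelerated factored gradient descent for low-rank matrix factorization. *AISTATS*.
- Zuo, S. (2020). Notes on worst-case inefficiency of gradient descent even in $\mathbb R^2$. arXiv:2008.07513.

## A Proof of Main Results

In the proofs, the constants $c,C$ do not depend on $c_0$. We choose $c_0$ small after them, and then take $r$ large.

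We first record some formulas for $\mathcal L_1$. Write $m_j=M_{jj}$, $g=3\mu r$ and $b_j=3-m_j^*\in[1,2]$. Let $\phi_j=m_j-m_{j+1}$ for $1\le j<r$, and set $\phi_0=g$ and $\phi_r=0$. Since $m_j^*-m_{j+1}^*=3\mu(r-j)$, summation by parts gives

$$\mathcal L_1(M)-\mathcal L_1(0)=\frac12\sum_{j=1}^{r-1}\phi_j^2-gm_1+\mu\sum_{j=1}^rb_jm_j+\frac\mu2\|M\|_F^2 .\tag{A.1}$$

Hence $\nabla\mathcal L_1(M)=D+\mu M$, where $D$ is diagonal with

$$D_j=\mu b_j+\phi_j-\phi_{j-1}\quad(j\le r),\qquad D_j=0\quad(j>r).\tag{A.2}$$

Row $j$ of $\nabla\mathcal G(Y)$ is therefore $K_jy_j$, where

$$K_j=2D_jI+2\mu Y^\top Y\tag{A.3}$$

and $D$ is evaluated at $YY^\top$. The definition of $\mathcal L_1$ and (A.1) also give

$$\mathcal L_1(0)\le3\mu r,\qquad \mathcal G(U_0)-\mathcal L_1(0)\le4\mu^2\quad\text{if }\|U_0\|_F^2\le\mu .\tag{A.4}$$

We write $W$ for the first $r$ rows of $U$, and $Z$ for the remaining rows.

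### A.1 Proof of Proposition 3.1

*Proof.* The Hessian of $\mathcal L_1$ is $\mu$ times the identity plus a path Laplacian acting on the first $r$ diagonal entries. The Laplacian has smallest eigenvalue $0$ and largest eigenvalue in $[2,4]$. This proves the claims on conditioning.

Let $U$ be second-order stationary, and write $M=UU^\top$ and $G=\nabla\mathcal L_1(M)$. The last $d-r$ rows of $GU=0$ give $ZU^\top U=0$. Thus $\|UZ^\top\|_F^2=0$, so $Z=0$ and $G$ is supported on the leading $r\times r$ block. If $W$ has rank $r$, then $G=0$ and $M=M^*$.

Otherwise $Uz=0$ for some unit vector $z$. For any $v$, the second derivative of $\mathcal G$ in the direction $vz^\top$ is $2v^\top Gv$, so $G\succeq0$. Then $2\mathcal L_1(M)=\langle G,M-M^*\rangle=-\langle G,M^*\rangle\le0$, and again $M=M^*$.

We turn to $\mathcal L_2$. Here $\lambda\le2$ and $d_i/d_j\le2\lambda^{-2(i-j)}$, so

$$g_j\le\frac{4\mu\lambda}\delta\le\frac{8\mu}\delta=\varsigma\delta,\qquad g_j=2\mu+\lambda\frac{d_{j+1}}{d_j}g_{j+1}.\tag{A.5}$$

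Terms with index $n+1$ are taken to be zero. Put $f_0=g_0$, and $f_j=\psi_j'(\lambda m_{j-1}-m_j)$ for $1\le j\le n$. Then $\nabla\mathcal L_2(M)=D+\mu M$, where $D$ is diagonal and its value on block $j$ is

$$D_j=\mu-f_j+\lambda\frac{d_{j+1}}{d_j}f_{j+1},\qquad |D_j-\mu|\le2\varsigma\delta .\tag{A.6}$$

At $M=I_r$ we have $f_j=g_j$, so $D=-\mu I_r$ and the gradient vanishes. Strong convexity is immediate.

For smoothness, let $E$ have block diagonal averages $e_j$. Since $d_j\le d_{j-1}$,

$$\sum_{j\ge1} d_j(\lambda e_{j-1}-e_j)^2\le(1+\lambda)^2\sum_{j\ge0} d_je_j^2\le9\|E\|_F^2 .$$

Each $\psi_j'$ is $1$-Lipschitz, so $\mathcal L_2$ is $(9+\mu)$-smooth. □

### A.2 Proof of Theorem 4.2

We need three lemmas. The first shows that a waiting row shrinks at the accelerated rate. Write $h=\sqrt{\eta\mu}$.

**Lemma A.1.** There is $c_1=c_1(A,\varsigma)\in(0,1)$ with the following property. Suppose that Assumption 4.1 holds, $h\le c_1$ and $\chi\in[0,1]$. Let $P(x)=b\|x\|^2+b'\|x\|^4/2$, with $b\in[1,2]$ and $b'\in\{0,1\}$. Suppose that $\|x_0\|\le1$, $v_0=0$, $y_k=x_k+\chi v_k$, and that for $k<T$,

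$$v_{k+1}=\beta v_k-h^2(\nabla P(y_k)+e_k),\qquad x_{k+1}=x_k+v_{k+1},\qquad\|e_k\|\le c_1\|y_k\|.$$

Then for all $k\le T$,

$$\|x_k\|+\|v_k\|/h\le4e^{-c_1hk}\|x_0\|,\qquad\|y_k\|^2\le(1+\varsigma)\|x_0\|^2 .$$

The second lemma confines the whole iterate for as long as row $r$ is small.

**Lemma A.2.** Run vanilla AGD on $\mathcal L_1$ under Assumption 4.1, with $\|U_0\|_F^2\le\mu$. Suppose that $\|x_{k,r}\|^2\le\mu$ for all $k<T$, where $T\le\infty$. Let $K_{k,j}$ be the matrix (A.3) at $Y_k$. Then for all $k<T$ and $j\le r$,

$$\|X_kX_k^\top\|_F\le\sqrt{54c_0},\qquad\|Y_k\|_2^2\le C\sqrt{c_0},\qquad\|K_{k,j}\|_2\le C\mu r^{3/2}.$$

Moreover, $\eta\sum_{k<T}\|\nabla\mathcal G(Y_k)\|_F^2\le24/(1-\beta)$.

The third lemma sharpens the curvature bound at points where the gradient is small.

**Lemma A.3.** For every $Y$ and $0\le j<r$, the value of $\phi_j$ at $YY^\top$ satisfies

$$\phi_j\le g+\tfrac12\sqrt{r/g}\,\|\nabla\mathcal G(Y)\|_F .$$

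*Proof of Theorem 4.2.* Take $c_1$ from Lemma A.1 with $\varsigma=1/4$. Put $\rho=c_1h$ and $\xi=c_1\mu/10$, and assume $\|U_0\|_F^2\le\xi/120$.

For $1\le j\le r$, let $T_j$ be the first $k$ such that

$$\max\{\|x_{k,i}\|^2,\|y_{k,i}\|^2\}>\xi\quad\text{for some }i\in\{j,\dots,r\}.$$

Then $T_1\le\dots\le T_r$, and Lemma A.2 applies with $T=T_r$. Since $\sqrt{54c_0}\le1/100$, it suffices to prove $T_r>\exp(c\sqrt r)$. We may assume $T_r<\infty$. Define $\Lambda_j=1+\rho T_j$.

*Waiting rows shrink.* Let $2\le j\le i\le r$ and $k<T_{j-1}$. At $Y_k$ we have $|\phi_{i-1}|,|\phi_i|\le\xi$. By (A.2), (A.3) and Lemma A.2,

$$\|K_{k,i}-2\mu b_iI\|_2\le4\xi+C\sqrt{c_0}\,\mu\le c_1\mu .$$

Lemma A.1 with $P(x)=b_i\|x\|^2$ now gives

$$\|x_{k,i}\|+\|v_{k,i}\|/h\le\sqrt\xi\,e^{-1-\rho k}\qquad(j\le i\le r,\ k\le T_{j-1}).\tag{A.7}$$

In particular, rows $j+1,\dots,r$ are still below the threshold at time $T_j$. The row that exceeds it at that time is therefore row $j$.

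*The next row must undo its shrinkage.* Fix $j\ge2$ and $\omega\in[h,1]$, and let $R_k=\|x_{k,j}\|+\|v_{k,j}\|/\omega$. We have $\|y_{k,j}\|\le R_k$ and $\|v_{k+1,j}\|\le\|v_{k,j}\|+\eta\|K_{k,j}\|_2R_k$. Hence

$$R_{k+1}\le\big(1+\omega+2\eta\|K_{k,j}\|_2/\omega\big)R_k .$$

Also $R_{T_j}>\sqrt\xi$, while $R_{T_{j-1}}\le\sqrt\xi e^{-\Lambda_{j-1}}$ by (A.7). Taking logarithms gives

$$\Lambda_{j-1}\le\sum_{k=T_{j-1}}^{T_j-1}\Big(\omega+\frac{2\eta}\omega\|K_{k,j}\|_2\Big).\tag{A.8}$$

*The first half of the rows.* Choose $\omega=hr^{3/4}$. Lemma A.2 gives $\eta\|K_{k,j}\|_2\le C\omega^2$, so (A.8) implies

$$\Lambda_{j-1}\le C\omega(T_j-T_{j-1})\le Cr^{3/4}(\Lambda_j-\Lambda_{j-1}).$$

Thus $\Lambda_j\ge(1+cr^{-3/4})\Lambda_{j-1}$. Since $\Lambda_1\ge1$,

$$\Lambda_{\lceil r/2\rceil}\ge\exp(cr^{1/4}).\tag{A.9}$$

*The second half of the rows.* For $T_{j-1}\le k<T_j$, we have $|\phi_j|\le\xi$ and $\phi_{j-1}\ge-\xi$ at $Y_k$. By Lemma A.3 and Young's inequality,

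$$\|K_{k,j}\|_2\le10\mu+2\max\{\phi_{j-1},0\}\le4g+\frac r{g^2}\|\nabla\mathcal G(Y_k)\|_F^2 .$$

Choose $\omega=h\sqrt r$, so that $\eta g=3\omega^2$. Then (A.8) and the last claim of Lemma A.2 yield

$$\Lambda_{j-1}\le25\omega(T_j-T_{j-1})+\frac{48r}{g^2\omega(1-\beta)} .$$

Because $\eta\ge r^{-A}$, the last term is bounded by a fixed polynomial in $r$. By (A.9), it is at most $\Lambda_{j-1}/2$ when $j>\lceil r/2\rceil$ and $r$ is large. For these $j$ we obtain $\Lambda_j\ge(1+cr^{-1/2})\Lambda_{j-1}$. Hence $\Lambda_r\ge\exp(c\sqrt r)$. Since $T_r\ge\Lambda_r-1$, the theorem follows after decreasing $c$. □

### A.3 Proof of Theorem 4.3

Write $\tau=2\eta$, $M=UU^\top$ and $G=\nabla\mathcal L_1(M)$. One FGD step is $U^+=U-\tau GU$, and a superscript $+$ marks any quantity evaluated at $U^+$.

**Lemma A.4.** If $\mathcal G(U)\le4\mu r$ and $\eta\le c$, then $m_j\le6$ for $j\le r$, $\|M\|_F\le5\sqrt r$, $\|G\|_F^2\le10\mathcal G(U)$, and

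$$\mathcal G(U^+)\le\mathcal G(U)-\tau\|GU\|_F^2 .$$

When $W$ has rank $r$, let $w_j$ be the $j$-th column of its pseudoinverse $W^\dagger$. Then $1/\|w_j\|$ is the distance from $u_j$ to the span of the other rows of $W$. Define

$$\Psi(U)=\mathcal G(U)+\|U\|_F^2+\sum_{j=1}^rm_j^*\log\|w_j\|^2 .$$

We have $\|w_j\|^2\ge1/m_j$, and $t-m^*\log t\ge0$ for $t>0$ and $m^*\in[1,2]$. Thus $\Psi\ge0$.

**Lemma A.5.** Suppose that $\mu/8\le\mathcal G(U)\le4\mu r$, $\|Z\|_2^2\le\mu$, and $W$ has rank $r$. Suppose also that $\|u_j\|\|w_j\|\le\bar\nu$ for all $j\le r$, where $\bar\nu\ge8$ and $\eta\bar\nu\le c$. Then $W^+$ has rank $r$, $\|Z^+\|_2\le\|Z\|_2$, and

$$\|u_j^+\|\|w_j^+\|\le(1+2\tau\mu^2)\bar\nu,\qquad\Psi(U^+)\le\Psi(U)-\tau\mu/4 .$$

*Proof of Theorem 4.3.* By (A.4) and Lemma A.4, $\mathcal G(X_k)$ is nonincreasing and at most $4\mu r$. Initially $\|u_j\|\|w_j\|\le\nu$ and $\Psi(U_0)\le5r\log(1/\sigma)$. Put $k_1=20r\log(1/\sigma)/(\tau\mu)$.

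While $\mathcal G(X_k)\ge\mu/8$, we apply Lemma A.5 inductively with $\bar\nu_k=8\nu(1+2\tau\mu^2)^k$. If the lemma has applied for $k$ steps, then $\Psi\ge0$ forces $k\le k_1$. Therefore

$$\bar\nu_k\le8\nu\exp\big(40\mu r\log(1/\sigma)\big)\le8\nu e^{40c_0}\le16\nu ,$$

so the step-size condition still holds and the induction continues. It follows that $\mathcal G(X_k)\le\mu/8$ for all $k\ge k_1$. By strong convexity, $\|X_kX_k^\top-M^*\|_F\le1/2$ for these $k$.

Now let $p=r$ and $\|M-M^*\|_F\le1/2$. Then $\sigma_{\min}(W)^2\ge1/2$, $U^\top U\succeq I/2$ and $\|U\|_2^2\le5/2$. The last $d-r$ rows of $GU$ are $\mu ZU^\top U$, so $\mu\|Z\|_F\le2\|GU\|_F$.

The blocks $G_{12}=\mu WZ^\top$ and $G_{22}=\mu ZZ^\top$ thus have Frobenius norm at most $C\|GU\|_F$. The first $r$ rows of $GU$ are $G_{11}W+G_{12}Z$, so the same bound holds for $G_{11}$. Hence

$$\|GU\|_F^2\ge c\|G\|_F^2\ge c\mu\,\mathcal G(U).$$

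Lemma A.4 now gives $\mathcal G(U^+)\le(1-c\eta\mu)\mathcal G(U)$, which completes the proof. □

### A.4 Proof of Corollary 4.4

*Proof.* By chi-squared tail bounds, except with probability $e^{-cr}$, we have $\|U_0\|_F^2\le4dp\sigma_0^2$ and $\|u_{0,j}\|^2\le4p\sigma_0^2$ for all $j\le r$. The squared distance from one of these rows to the span of the other $r-1$ is distributed as $\sigma_0^2\chi^2_{p-r+1}$.

If $p=r$, a union bound gives $\sigma\ge\sigma_0r^{-2}$ except with probability $1/r$, and then $\nu\le2r^{5/2}$. If $p=2r$, then $\sigma^2\ge\sigma_0^2r/4$ except with probability $e^{-cr}$, and then $\nu\le6$. In both cases $\sigma\ge e^{-r}$ and $\eta\le c/\nu$ for large $r$. Theorems 4.2 and 4.3 now apply. □

### A.5 Proof of Theorem 4.6

*Proof.* By (A.6) and induction, $Y_k$ is diagonal and equals a scalar $y_{k,j}$ on block $j$. The gradient on that block is $2(D_j+\mu y_{k,j}^2)y_{k,j}$.

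For $1\le j\le n$, let $S_j$ be the first $k$ such that $f_i\ne0$ at $Y_kY_k^\top$ for some $i\ge j$. For $k<S_j$ and $i\ge j$ we have $D_i=\mu$, so the gradient on block $i$ is $q'(y_{k,i})$. Consequently,

$$y_{k,i}=\bar y_k\qquad(i\ge j,\ k\le S_j).\tag{A.10}$$

It suffices to show $S_n\ge T$, and we may assume $S_n<\infty$.

By (A.5), $f_i=0$ whenever $\lambda m_{i-1}-m_i\le(1-\varsigma)\delta$. This holds if $m_{i-1}=m_i=\bar y_k^2$. Thus $S_1\ge1$, and (A.10) gives $S_{j+1}>S_j$. In particular, $S_j\ge j$.

Fix $1\le j<n$. Since the $S_i$ are strictly increasing, $f_{j+1}\ne0$ at time $S_{j+1}$. At that time,

$$y_{k,j}^2>(1-\varsigma)\delta/\lambda>\delta/4 .$$

Let $k^*\le S_{j+1}$ be the first $k\ge S_j$ with $y_{k,j}^2>\delta/4$.

In both cases of the theorem we have $|\bar y_k|\le Be^{-\rho k}$, where in the second case we take $B=\sqrt\delta/22$ and $\rho=0$. Put $\varepsilon=Be^{-\rho S_j}$ and $R_k=|y_{k,j}|+|\bar y_k|$.

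For $S_j\le t<k^*$, (A.6) and $8\mu\le\varsigma\delta$ bound the gradient on block $j$ by $5\varsigma\delta|y_{t,j}|$ in absolute value. Also $|q'(\bar y_t)|\le5\varsigma\delta|\bar y_t|$. When we subtract the recursions for $y_{k,j}$ and $\bar y_k$, the terms with $t<S_j$ cancel. This leaves

$$R_k\le2\varepsilon+\frac{\Gamma^2}2\sum_{t=S_j}^{k-1}(k-t)R_t\qquad(S_j\le k\le k^*).$$

Since $\sum_{l\ge1}le^{-\Gamma l}=(2\sinh(\Gamma/2))^{-2}\le\Gamma^{-2}$, induction gives $R_k\le4\varepsilon e^{\Gamma(k-S_j)}$. Taking $k=k^*$, we obtain

$$\Gamma(S_{j+1}-S_j)\ge\rho S_j-b,\qquad b:=\log(8B/\sqrt\delta).\tag{A.11}$$

In the first case, let $\Lambda_j=\rho S_j-b$. Then $\Lambda_{n/2}\ge\rho n/2-b\ge1$, and (A.11) gives $\Lambda_{j+1}\ge(1+\rho/\Gamma)\Lambda_j$. Since $b>0$, we conclude that $\rho S_n\ge(1+\rho/\Gamma)^{n/2}$.

In the second case $b\le-1$, so $S_{j+1}-S_j\ge1/\Gamma$ for each $j$. Summing gives $S_n\ge(n-1)/\Gamma$. □

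### A.6 Proof of Corollary 4.7

*Proof.* We have $\delta=\Theta(\kappa^{-1/2})$ and $r\le2(n+1)e^{2n\delta}$. If $H$ is a constant, then $\Gamma=\Theta(\kappa^{-1/4})$.

For the first statement, apply the first case of Theorem 4.6 with $H=A$, $B=\kappa^A$ and $\rho=1/(A\sqrt\kappa)$. Its condition holds for $n\ge C\sqrt\kappa\log\kappa$, and it gives $\log T\ge cn\kappa^{-1/4}$. For these $n$ we also have $\log r\le Cn\kappa^{-1/2}$. Thus $T\ge r^{c\kappa^{1/4}}$, and the smallest admissible $n$ gives $r=\kappa^{O(1)}$.

For iteration (3.1), Lemma A.1 with $b=b'=1$ and $e_k=0$ gives

$$|\bar y_k|\le4e^{-c_1hk},\qquad\bar y_k^2\le(1+\varsigma)(1-2\varsigma)\le1-\varsigma .$$

Since $h=\Theta(\kappa^{-1/2})$, the same argument applies with $H=2$, $B=4$ and $\rho=c_1h$.

For the second statement, fix the realized sequence $\beta_k$, and let $\bar x_k,\bar v_k,\bar y_k$ be the resulting AGD iterates on $q$. We claim that $q(\bar x_k)+\bar v_k^2/(2\eta)\le q(\alpha)$ for all $k$.

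If this holds at $k$, then $q(\alpha)\le2\mu\alpha^2$ implies $|\bar y_k|\le|\bar x_k|+|\bar v_k|\le3\alpha\le1$. Since $0\le q''\le1$ on $[-1,1]$ and $\eta\le 1$, we have $|\bar x_{k+1}|\le|\bar y_k|$ and

$$q(\bar x_{k+1})\le q(\bar y_k)-\tfrac\eta2q'(\bar y_k)^2\le q(\bar x_k)+\beta_k\bar v_kq'(\bar y_k)-\tfrac\eta2q'(\bar y_k)^2=q(\bar x_k)+\frac{\beta_k^2\bar v_k^2-\bar v_{k+1}^2}{2\eta}.$$

This proves the claim by induction. Hence $|\bar y_k|\le3\alpha\le\sqrt\delta/22$ for all $k$. The second case of Theorem 4.6, with $H=2$, gives $T\ge c\kappa^{3/4}$. □

### A.7 Proof of Proposition 4.8

*Proof.* Let $\Phi(M)=\operatorname{tr}M-\log\det M-r$ and $G=\nabla\mathcal L(M)$. One FGD step maps $M$ to $M^+=(I-2\eta G)M(I-2\eta G)$. Suppose that $M\succ0$ and that, for some $R\ge1$,

$$\|M\|_2\le R,\qquad2\eta\|G\|_2\le1/2,\qquad\eta\le1/(6LR).\tag{A.12}$$

We use $\log(1-t)\ge-t-t^2$ for $|t|\le1/2$, the co-coercivity bound $\|G\|_F^2\le L\langle G,M-I\rangle$, and strong convexity. Together they give

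$$\Phi(M^+)\le\Phi(M)-4\eta\langle G,M-I\rangle+12\eta^2R\|G\|_F^2\le\Phi(M)-2\eta\mu\|M-I\|_F^2 .$$

If $\|M-I\|_F\le1/2$, then $\Phi(M)\le\|M-I\|_F^2$. Hence $\Phi$ decreases by at least $2\eta\mu\min\{\Phi,1/4\}$ in each step. Initially $\Phi\le r$, and $\Phi\le1/4$ implies $\|M-I\|_F^2\le4\Phi$. This gives the stated rate, provided that (A.12) holds throughout.

For a general loss, $\Phi(M)\le r$ and $\log t\le t/2$ imply $\operatorname{tr}M\le4r$, and hence $\|G\|_F\le5Lr$. So (A.12) holds inductively with $R=4r$.

For $\mathcal L_2$, the iterate is diagonal and equals a scalar $u_j$ on block $j$. Suppose that all $u_j\in(0,1]$. Then $f_j\le g_j+(1-u_j^2)$ and $f_{j+1}\ge g_{j+1}-\lambda(1-u_j^2)$. By (A.5) and (A.6), the value $G_j$ of $G$ on block $j$ satisfies $G_j\ge-6(1-u_j^2)$ and $|G_j|\le1$. For $\eta\le1/60$, it follows that

$$0<u_j(1-2\eta G_j)\le u_j+24\eta(1-u_j)\le1 .$$

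So (A.12) holds throughout with $R=1$ and $L=10$. □

## B Proofs of Lemmas in Appendix A

We use the following expansion twice.

**Lemma B.1.** Let $\mathcal L=\mathcal L_1$ and $G=\nabla\mathcal L_1(YY^\top)$. For every $\Delta$,

$$0\le\mathcal G(Y+\Delta)-\mathcal G(Y)-\langle\nabla\mathcal G(Y),\Delta\rangle-\langle G,\Delta\Delta^\top\rangle\le\ell\,\|\Delta\|_F^2,$$

where $\ell=2(2\max_{j\le r}\|y_j\|+\|\Delta\|_F)^2+\frac\mu2(2\|Y\|_2+\|\Delta\|_F)^2$.

*Proof.* Let $E=Y\Delta^\top+\Delta Y^\top+\Delta\Delta^\top$. The middle expression equals

$$\frac12\sum_{j<r}(E_{jj}-E_{j+1,j+1})^2+\frac\mu2\|E\|_F^2\le2\sum_{j\le r}E_{jj}^2+\frac\mu2\|E\|_F^2 .$$

If $\Delta_j$ is row $j$ of $\Delta$, then $|E_{jj}|\le(2\|y_j\|+\|\Delta_j\|)\|\Delta_j\|$. Also $\|E\|_F\le(2\|Y\|_2+\|\Delta\|_F)\|\Delta\|_F$. The claim follows. □

### B.1 Proof of Lemma A.1

*Proof.* Write $1-\beta=sh$ with $s\in[1/A,A]$. Let $\tilde v=v/h$, $z=(x,\tilde v)$ and $\varepsilon=\varsigma/A\le1/(4A)$. Define

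$$Q(z)=P(x)+\tfrac12\|\tilde v\|^2+\varepsilon\langle x,\tilde v\rangle,\qquad F(z)=(\tilde v,\,-s\tilde v-\nabla P(x)).$$

Then $Q(z)\ge\frac38\|z\|^2$ and $Q(z_0)=P(x_0)\le\frac52\|x_0\|^2$. We have $\langle x,\nabla P(x)\rangle\ge2\|x\|^2$ and $s|\langle x,\tilde v\rangle|\le\|x\|^2+s^2\|\tilde v\|^2/4$. Therefore

$$\langle\nabla Q(z),F(z)\rangle\le-(s-\varepsilon-\varepsilon s^2/4)\|\tilde v\|^2-\varepsilon\|x\|^2\le-\varepsilon\|z\|^2 .$$

On the ball $\|z\|\le4$, the Hessians of $P$ and $Q$ are bounded, $\|\nabla Q(z)\|+\|F(z)\|\le C\|z\|$, and $Q(z)\le C\|z\|^2$. Here and below, $C$ does not depend on $c_1$. The recursion reads

$$\tilde v_{k+1}=\tilde v_k-h\big(s\tilde v_k+\nabla P(x_k+\chi h\tilde v_k)+e_k\big),\qquad x_{k+1}=x_k+h\tilde v_{k+1}.$$

Suppose that $Q(z_k)\le5/2$, so that $\|z_k\|\le3$. Since $h\le c_1$, we have $\|z_{k+1}-z_k-hF(z_k)\|\le Cc_1h\|z_k\|$. For small $c_1$, the point $z_{k+1}$ stays in the ball, and Taylor's theorem gives

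$$Q(z_{k+1})\le Q(z_k)-h(\varepsilon-Cc_1)\|z_k\|^2\le(1-2c_1h)Q(z_k).$$

By induction, $\|z_k\|^2\le\frac{20}3e^{-2c_1hk}\|x_0\|^2$. This implies the first claim.

Next, $Q(z)\ge P(x)-\varepsilon^2\|x\|^2/2\ge(1-\varepsilon^2/2)P(x)$, so $P(x_k)\le(1+\varsigma/4)P(x_0)$. The ratio $P(x)/\|x\|^2$ is nondecreasing in $\|x\|$, so $\|x_k\|^2\le(1+\varsigma/4)\|x_0\|^2$. Finally, $\|y_k\|\le\|x_k\|+4h\|x_0\|$. This gives the second claim for small $c_1$. □

### B.2 Proof of Lemma A.2

*Proof.* Let $\mathcal E=rg^2=9c_0\mu$, and define the energy

$$E_k=\mathcal G(X_k)-\mathcal L_1(0)+\frac{\|V_k\|_F^2}{2\eta}.$$

By (A.4), $E_0\le\mathcal E$. Suppose that $k<T$ and $E_k\le\mathcal E$.

Let $\phi=(\phi_1,\dots,\phi_{r-1})$ be evaluated at $M=X_kX_k^\top$. Since $m_r\le g$, we have $m_1\le g+\sqrt r\|\phi\|$, and so $gm_1\le\|\phi\|^2/4+2\mathcal E$. Substituting this into (A.1) gives

$$\frac14\|\phi\|^2+\frac\mu2\|X_kX_k^\top\|_F^2+\frac{\|V_k\|_F^2}{2\eta}\le3\mathcal E .$$

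Thus $\|X_kX_k^\top\|_F^2\le54c_0$, and both $\|\phi\|$ and $\|V_k\|_F$ are at most $C\sqrt{\mathcal E}$. It follows that

$$\|Y_kY_k^\top-X_kX_k^\top\|_F\le C\sqrt{\mathcal E},\qquad\|Y_kY_k^\top\|_F\le C\sqrt{c_0}.$$

By (A.2), $|D_j|\le C\sqrt{\mathcal E}\le C\mu r^{3/2}$ at $Y_k$. This proves the three pointwise bounds at time $k$. It also shows that $G=\nabla\mathcal L_1(Y_kY_k^\top)$ satisfies $\|G\|_2\le C\sqrt{c_0\mu}$ and $\|G\|_F\le C\sqrt{c_0}$.

Write $\nabla_k=\nabla\mathcal G(Y_k)$. For $\Delta=-\eta\nabla_k$ and small $c_0$, we have $\ell+\|G\|_2\le1/2$ in Lemma B.1. Apply the upper bound of that lemma with this $\Delta$, and its lower bound with $\Delta=-\beta V_k$:

$$\mathcal G(X_{k+1})\le\mathcal G(Y_k)-\frac\eta2\|\nabla_k\|_F^2,\qquad\mathcal G(Y_k)\le\mathcal G(X_k)+\beta\langle\nabla_k,V_k\rangle+\|G\|_2\|V_k\|_F^2 .$$

Add these inequalities to the expansion of $\|V_{k+1}\|_F^2/(2\eta)=\|\beta V_k-\eta\nabla_k\|_F^2/(2\eta)$. The result is

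$$E_{k+1}\le E_k-\Big(\frac{1-\beta^2}{2\eta}-\|G\|_2\Big)\|V_k\|_F^2\le E_k-\frac{1-\beta}{4\eta}\|V_k\|_F^2,\tag{B.1}$$

where the last step uses $(1-\beta)/\eta\ge\sqrt\mu/A$ and the smallness of $c_0$. This closes the induction.

Finally, $E_k\ge\|V_k\|_F^2/(2\eta)-\mathcal L_1(0)$ for every $k$, and $\mathcal E+\mathcal L_1(0)\le1$. Summing (B.1) gives $\sum_{k<T}\|V_k\|_F^2\le4\eta/(1-\beta)$. If $T$ is finite, we also have $\|V_T\|_F^2\le2\eta$. The last claim now follows from $\eta^2\|\nabla_k\|_F^2\le2\|V_k\|_F^2+2\|V_{k+1}\|_F^2$. □

### B.3 Proof of Lemma A.3

*Proof.* Let $i_0\le j$ be the largest index with $\phi_{i_0}\le g$. It exists because $\phi_0=g$. For $i_0<i\le j$ we have $\|y_i\|^2\ge\phi_i>g$. By (A.2) and (A.3),

$$\phi_i-\phi_{i-1}\le D_i\le\frac{\langle K_iy_i,y_i\rangle}{2\|y_i\|^2}\le\frac{\|K_iy_i\|}{2\sqrt g}.$$

Summing over $i$ and applying the Cauchy–Schwarz inequality proves the claim. □

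### B.4 Proof of Lemma A.4

*Proof.* The second term of $\mathcal L_1$ gives $\|M-M^*\|_F^2\le8r$. Hence $\|M\|_F\le5\sqrt r$, and $|m_i-m_i^*|\le\sqrt8$ for some $i\le r$. By the first term and the Cauchy–Schwarz inequality, any two of the numbers $m_j-m_j^*$ with $j\le r$ differ by at most $\sqrt{8\mu r^2}\le1$. Thus $m_j\le6$.

Smoothness gives $\|G\|_F^2\le10\mathcal G(U)\le40\mu r$, so $\|GU\|_F^2\le200\mu r^{3/2}\le1$. In Lemma B.1 with $Y=U$ and $\Delta=-\tau GU$, the quantity $\ell+\|G\|_2$ is therefore bounded by an absolute constant. The descent inequality follows for $\eta\le c$. □

### B.5 Proof of Lemma A.5

*Proof.* Write $\mathcal G=\mathcal G(U)$ and $S=U^\top U=W^\top W+Z^\top Z$. Let $D$ now denote the leading $r\times r$ block of the matrix in (A.2). The update is

$$W^+=W-\tau DW-\tau\mu WS,\qquad Z^+=Z(I-\tau\mu S).$$

By Lemma A.4, $|\tau D_j|\le1/2$ and $2\tau\mu\|S\|_2\le1$. In particular, $\|Z^+\|_2\le\|Z\|_2$. Since $D_j=G_{jj}-\mu m_j$ and $\mathcal G\ge\mu/8$, we also have $\|D\|_F^2\le C\mathcal G$.

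*The vectors $w_j$.* Let $\Pi=W^\dagger W$ and $N=W^\dagger DW+\mu\Pi S\Pi$. Then $N=\Pi N\Pi$ and $W^+\Pi=W(I-\tau N)$. Put $\theta=\sqrt{r\mathcal G}\le1$. Since $W^\dagger DW=\sum_jD_jw_ju_j^\top$,

$$\tau\|N\|_2\le\tau\big(\bar\nu\sqrt r\|D\|_F+5\mu\sqrt r\big)\le C\tau\bar\nu\theta\le\theta/2 .$$

Thus $\|(I-\tau N)^{-1}\|_2\le1+\theta$, and $(I-\tau N)^{-1}W^\dagger$ is a right inverse of $W^+$. So $W^+$ has rank $r$. The pseudoinverse gives solutions of minimum norm, so $\|w_j^+\|\le\|(I-\tau N)^{-1}w_j\|$.

We have $Nw_j=D_jw_j+\mu(u_j+\Pi Z^\top Zw_j)$. Rearranging gives

$$(1-\tau D_j)(I-\tau N)^{-1}w_j=w_j+\tau\mu(I-\tau N)^{-1}(u_j+\Pi Z^\top Zw_j),$$

and therefore

$$(1-\tau D_j)\|w_j^+\|\le\|w_j\|+(1+\theta)\tau\mu\big(\|u_j\|+\mu\|w_j\|\big).\tag{B.2}$$

*The rows.* We have $u_j^+=(1-\tau D_j)(I-\tau'\mu S)u_j$, where $\tau'=\tau/(1-\tau D_j)\in[\tau/2,2\tau]$. Since $(I-\tau'\mu S)^2\preceq I-\tau'\mu S$ and $u_j^\top Su_j\ge m_j^2$,

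$$\|u_j^+\|\le(1-\tau D_j)(1-\tau\mu m_j/4)\|u_j\| .$$

Multiplying this by (B.2) and using $\bar\nu\ge8$, we obtain

$$\|u_j^+\|\|w_j^+\|\le(1-\tau\mu m_j/4)\,\bar\nu\,(1+\tau\mu m_j/4+2\tau\mu^2)\le(1+2\tau\mu^2)\bar\nu .$$

*The potential.* Note that $\|u_j\|/\|w_j\|\le m_j\le6$ and $G_{jj}=D_j+\mu m_j$. Taking logarithms in (B.2) gives

$$\log\|w_j^+\|-\log\|w_j\|\le\tau G_{jj}+\tau^2D_j^2+6\tau\mu\theta+2\tau\mu^2 .$$

Also $\|U^+\|_F^2=\|U\|_F^2-2\tau\langle G,M\rangle+\tau^2\|GU\|_F^2$. By Lemma A.4, the last term is at most $\mathcal G-\mathcal G(U^+)$. Consequently,

$$\Psi(U^+)-\Psi(U)\le-2\tau\langle G,M-M^*\rangle+C\tau\big(\tau\mathcal G+\mu r\theta+\mu^2r\big).$$

Here $\langle G,M-M^*\rangle=2\mathcal G$. Since $\mu\le8\mathcal G$, we have $\mu r\theta=\sqrt{c_0\mu\mathcal G}\le\sqrt{8c_0}\,\mathcal G$ and $\mu^2r\le8c_0\mathcal G$. For small $\tau$ and $c_0$, the right-hand side is therefore at most $-2\tau\mathcal G\le-\tau\mu/4$. □
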